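# A Single Reduction for the Hardness of Outlier Detection Solving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solving set is a subset of a data set that certifies its top $n$ distance-based outliers, where each object is scored by the sum of the distances to its $k$ nearest neighbors. Angiulli, Basta, and Pizzuti showed that, for every $k>1$, finding a smallest solving set, or a smallest robust one, is NP-hard under metric distances. A shorter proof of this theorem is presented. One direct reduction from the ordinary Dominating Set Problem covers every $k>1$, every $n\ge 1$, and both kinds of solving set. It needs no multiple domination problem, no assumption on node degrees, and no preliminary result about solving sets.

**Index Terms**—Distance-based outliers, solving set, dominating set, NP-completeness.

## 1 Introduction

Distance-based outlier detection ranks the objects of an unlabelled data set by how far they lie from their nearest neighbors. Since comparing all pairs of objects is expensive, Angiulli, Basta, and Pizzuti [1] proposed to compare the data only with a subset, called a *solving set*, which is large enough to certify the top outliers. The same subset can then be used to classify new objects. It is called *robust* when it classifies every object of the data set as the whole data set does.

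Smaller solving sets make both tasks cheaper. The main theorem of [1] says that a smallest one, robust or not, is NP-hard to find whenever the number $k$ of neighbors is at least two.

We give a simpler proof of that theorem. In both proofs the nodes of a graph become objects, and some extra objects fix the threshold separating outliers from inliers. In [1] the threshold is low: an unselected node falls below it only if *all* of its $k$ nearest selected objects are adjacent to it. We raise the threshold until *one* adjacent object is enough. This change has three effects:

- the reduction starts from ordinary domination, whatever the value of $k$;
- the cases $k=2$ and $k>2$ are handled by the same construction;
- the inequality that makes the selected set a solving set also makes it robust.

Section 2 reviews the earlier proof and the ideas that we borrow. Section 3 fixes the definitions, and Section 4 contains the proof. Section 5 compares the two arguments, and Section 6 concludes.

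## 2 Related Work

The only earlier proof of the theorem known to us is the original one [1, Theorems 5.4–5.7]. It starts from the $k$-Dominating Set Problem, in which each unselected node must have $k$ selected neighbors. The hardness of that problem is in turn derived from ordinary domination through a transformation of Peleg, Schechtman, and Wool [2]. One metric is then built for $k=2$ and another for $k>2$, and the robust case is treated by analogy. From the first of these constructions we take the device of adding $n$ distant objects to fix the threshold.

Angiulli later studied related subset selection problems for one-class classifiers, proving intractability in [3] and inapproximability within any constant factor in [4]. There the acceptance threshold is a parameter of the classifier, whereas for solving sets it is determined by the data.

Encoding domination by distance 1 on edges and distance 2 on non-edges is a classical technique, familiar from the hardness of center location problems [5]. Hetland [6] applies it to metric search, with one extra object equidistant from all nodes. Flores-Velazco and Mount [7] also reduce from domination, to prove hardness of nearest neighbor condensation.

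Thus neither the encoding of the graph nor the use of extra objects is new. Our contribution is the choice of the threshold and the short argument that it permits.

## 3 Problem Formulation

The definitions below are those of [1]. Let $D$ be a set of $N$ objects, let $\mathrm{dist}$ be a metric on $D$, and let $1\le n,k\le N$ be integers. As in the reductions of [1], the metric is part of the input. We take it to be given as a matrix of rational numbers.

For $p\in D$ and $S\subseteq D$ with $|S|\ge k$, the *weight* $w_k(p,S)$ is the sum of the $k$ smallest distances $\mathrm{dist}(p,q)$, $q\in S$, counted with multiplicity. When $p\in S$, the object $p$ is its own first neighbor, so one term of the sum is $0$.

*Definition 3.1:* Let $S\subseteq D$ have at least $\max\{n,k\}$ objects, and let $lb(S)$ be the $n$-th greatest of the weights $w_k(p,D)$, $p\in S$, counted with multiplicity. The set $S$ is a *solving set* if
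$$w_k(q,S)<lb(S)\quad\text{for every } q\in D-S.$$

*Definition 3.2:* A solving set $S$ is *robust* if, for every $p\in D$,
$$w_k(p,D)<lb(S)\iff w_k(p,S)<lb(S).$$

*Problem 3.3:* For an integer $s$ with $\max\{n,k\}\le s\le N$, the *Solving Set Problem* $SSP\langle D,\mathrm{dist},n,k,s\rangle$ asks whether some solving set has at most $s$ objects. The *robust* $SSP$ asks the same about robust solving sets.

A *dominating set* of an undirected graph $G=(V,E)$ is a set $U\subseteq V$ such that every node of $V-U$ is adjacent to a node of $U$. The only external result we use is the NP-completeness of the *Dominating Set Problem* [8, problem GT2]: given $G$ and a positive integer $t\le |V|$, decide whether $G$ has a dominating set of at most $t$ nodes.

## 4 On the Hardness of Finding a Minimum Solving Set

We first treat the two decision problems together, and then pass to the minimization problems.

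*Theorem 4.1:* Fix any $k\ge 2$ and $n\ge 1$. For metric distances, both the $SSP$ and the robust $SSP$ are NP-complete.

*Proof:* Both problems are in NP, since for a given $S$ all the weights in Definitions 3.1 and 3.2 are obtained by sorting and adding distances.

Let $G=(V,E)$ and $t\le|V|$ be an instance of the Dominating Set Problem. We may assume $t\ge k$, because adding $k$ isolated nodes to $G$ and increasing $t$ by $k$ does not change the answer. Let $D=V\cup O$, where $O$ consists of $n$ new objects. Set $\mathrm{dist}(p,p)=0$ and, for $p\ne q$,
$$
\mathrm{dist}(p,q)=
\begin{cases}
1 & \text{if } p,q\in V \text{ are adjacent},\\
2 & \text{if } p,q\in V \text{ are not adjacent},\\
L & \text{if } p\in O \text{ or } q\in O,
\end{cases}
\qquad\text{where } L=\frac{2k}{k-1}>2 .
$$
The construction takes polynomial time. It gives a metric, since a triangle inside $V$ has all its sides in $\{1,2\}$, and any other triangle has two sides equal to $L$ and a third at most $L$.

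Each $o\in O$ is at distance $L$ from every other object, and each $v\in V$ has at least $k-1$ other nodes within distance 2. Hence
$$
w_k(o,D)=(k-1)L=2k,\qquad w_k(v,D)\le 2(k-1)<2k. \tag{1}
$$

We show that a dominating set of size at most $t$ yields a *robust* solving set of size at most $n+t$, and that *any* solving set of size at most $n+t$ yields a dominating set of size at most $t$. This proves the hardness of both problems.

($\Rightarrow$) Let $U$ be a dominating set, enlarged if necessary to exactly $t\ge k$ nodes, and let $S=U\cup O$. Then $|S|=n+t\ge\max\{n,k\}$, and $lb(S)=2k$ by (1). Every $v\in V$, whether or not it belongs to $U$, is within distance 1 of some node of $U$ and within distance 2 of all of them. Therefore
$$
w_k(v,S)\le 1+2(k-1)<2k. \tag{2}
$$
Since $D-S\subseteq V$, the set $S$ is a solving set. Moreover, $w_k(o,S)=(k-1)L=2k$ for each $o\in O$. So the objects of weight below $2k$ are exactly those of $V$, with respect to both $S$ and $D$, and $S$ is robust.

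($\Leftarrow$) Let $S$ be a solving set with $|S|\le n+t$. By (1), $lb(S)\le 2k$. Each $q\in D-S$ thus has $w_k(q,S)<2k$, so it is at distance less than 2 from some $p\in S$. As $p\neq q$, this means that $p$ and $q$ are adjacent nodes of $G$. It follows that $O\subseteq S$ and that $S\cap V$ is a dominating set. Its size is $|S|-n\le t$. □

As an illustration, let $G$ be the path $v_1v_2v_3v_4$, with $k=t=2$ and $n=1$. Then $L=4$, and the distances are

$$
\begin{array}{c|ccccc}
 & v_1 & v_2 & v_3 & v_4 & o\\ \hline
v_1 & 0&1&2&2&4\\
v_2 & 1&0&1&2&4\\
v_3 & 2&1&0&1&4\\
v_4 & 2&2&1&0&4\\
o & 4&4&4&4&0
\end{array}
$$

The dominating set $\{v_1,v_4\}$ gives $S=\{v_1,v_4,o\}$, with $lb(S)=4$. The five objects have weights $1,1,1,1,4$ with respect to $D$, and $2,3,3,2,4$ with respect to $S$. In both cases only $o$ reaches the threshold, so $S$ is a robust solving set.

The main theorem of [1], which is Theorem 5.7 there, now follows.

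*Theorem 4.2:* For every $k>1$ and every $n\ge1$, it is NP-hard under metric distances to compute a solving set of minimum cardinality, and it is NP-hard to compute a robust solving set of minimum cardinality.

*Proof:* Both minima exist, because $D$ itself is a robust solving set. Comparing the size of a minimum (robust) solving set with $s$ decides the (robust) $SSP$, which is NP-hard by Theorem 4.1. □

The hypothesis $k>1$ cannot be dropped. For $k=1$ every weight $w_1(p,D)$ is zero, so $D$ is the only solving set.

## 5 Discussion

Theorem 4.1 contains Theorems 5.4, 5.5, and 5.6 of [1]. Table 1 lists what each proof requires.

| | Proof in [1] | Proof in Section 4 |
|---|---|---|
| Source problem | $k$-Dominating Set, shown hard through [2] | Dominating Set |
| Metrics constructed | one for $k=2$, one for $k>2$ | one |
| Normalization of the instance | all degrees at least $k$ | $t\ge k$ |
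| Auxiliary facts on solving sets | Proposition 4.2 of [1] | none |
| Robust case | by analogy | by inequality (2) |

TABLE 1. Ingredients of the two proofs.

The last row reflects a real difference between the constructions. With a low threshold, a selected node that has few selected neighbors can be misclassified as an outlier.

For example, apply the construction of [1, Theorem 5.5] with $k=3$ to the complete bipartite graph $K_{3,3}$. Adjacent nodes are at distance $4/7$, every other positive distance from a node is $8/7$, and the threshold is $2$. One side $U$ of the graph is a 3-dominating set, so together with the added objects it forms a solving set $S$. A node of $U$ has weight $8/7<2$ with respect to the data set, but weight $16/7>2$ with respect to $S$. Hence $S$ is not robust, and that approach needs a further step to reach the robust case. With threshold $2k$ no such step arises, because (2) holds for selected and unselected nodes alike.

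## 6 Conclusions

The hardness of finding a minimum solving set, robust or not, follows from one elementary reduction. When the nodes of a graph are placed at distances 1 and 2 and the outlier threshold is set to $2k$, a selection of at least $k$ nodes brings a node below the threshold exactly when it dominates that node. This observation proves the theorem of [1] for all $k>1$ and all $n\ge 1$ at once.
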